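# Almost Sure Consistency of Signature Ridge Regression at the Observed Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when ridge regression on the bounded signature, trained on iid samples of an absolutely continuous path $X$ and a square-integrable response $Z$, converges almost surely at the observed path. For the standard normalisation, which leaves signatures of small norm unchanged, no deterministic regularisation schedule achieves this for all laws. Every schedule $\lambda_n\to0$ gives almost surely unbounded predictions for some law with a bounded, noiseless response. For laws under which the path length has a finite iterated-logarithmic moment, we find the exact criterion. A schedule $\lambda_n\to0$ with $n^{-a}\le\lambda_n\le1$, $a<1/2$, works for all these laws if and only if $\lfloor\log(1/\lambda_n)\rfloor$ takes boundedly many values in each interval $[s,e^s]$. For a damped signature, the same criterion applies with no moment condition. Finally, we construct a data-driven regularisation that converges almost surely for every law and every bounded signature. It eventually agrees with any prescribed nonincreasing schedule in the above range if the approximation error is $o((\log\log(1/\lambda))^{-\gamma})$, where $\gamma>1$ is a parameter of the rule.

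**Keywords:** stochastic processes, nonparametric regression, signature features, kernel ridge regression, pointwise consistency, orthogonal series

## 1 Introduction

A regression on time-dependent data is used one path at a time. Given a patient's record or a price history $X$, one reports an estimate of $\mathbb E[Z\,|\,X]$ and revises it as training data accumulate. Mean-square consistency does not ensure that these revisions settle down. The set of badly predicted paths may shrink in probability and still return to every path infinitely often.

Schell and Alaifari [13] showed that ridge regression on the bounded signature is consistent in mean square, and in probability at the observed path, without assumptions on how $Z$ depends on $X$. Their almost sure statements require an approximating sequence whose excess risks have summable square roots [13, Theorem 4.8, Corollary 4.9]. This condition involves the unknown law. Writing $\hat f_{n,\lambda}$ for the estimator based on $n$ iid samples, we are led to ask:

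$$\textit{for which choices of }\lambda_n\textit{ does }\ \hat f_{n,\lambda_n}(X)\to\mathbb E[Z\,|\,X]\ \textit{ almost surely, whatever the law?}\tag{1}$$

We give three answers, for absolutely continuous paths in any dimension and square-integrable responses.

1. **For the standard normalisation, no deterministic choice works** (Theorem 3.5). For each sequence $\lambda_n\to0$, the predictions are almost surely unbounded under some law with $Z=f(X)$ and $|f|\le1$. The cause is a small fraction of training paths with tall, thin spikes.

2. **Under a very weak tail condition there is an exact criterion** (Theorem 4.4). Let the signature be standard or damped, and consider the laws under which the length of $X$ has a finite iterated-logarithmic moment. A schedule $\lambda_n\to0$ with $n^{-a}\le\lambda_n\le1$, $a<1/2$, works for all of them if and only if
$$\sup_{s\ge1}\ \#\Big(\big\{\lfloor\log(1/\lambda_n)\rfloor:n\in\mathbb N\big\}\cap[s,e^s]\Big)<\infty.\tag{2}$$
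Such a schedule visits only $O(\log^*n)$ orders of magnitude in its first $n$ steps. For a damped signature the tail condition can be dropped. The schedules $n^{-a}$ violate (2), and hold-out validation on a grid with lowest point $n^{-a}$ fails too (Corollary 4.5).

3. **A data-driven choice works for every law and every bounded signature** (Theorem 5.1). It starts from any nonincreasing schedule in the above range. It changes this schedule only finitely often if the approximation error is $o((\log\log(1/\lambda))^{-\gamma})$, for a chosen $\gamma>1$.

The first result rests on a geometric observation. Near a given signature, spikes produce families of signatures that are affine to any prescribed accuracy, and these families can be shared between different paths. The second rests on a balance of two effects. A small amount of surrounding design mass can hold up the fitting of a cluster of paths while $\log(1/\lambda)$ grows from $s$ to $e^{\sqrt s}$. On the other hand, after boundedly many exponentiations the regression reproduces a fine partition of path space and behaves like a martingale.

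The paper is organised as follows. Section 2 introduces the estimator. Section 3 proves the impossibility result, Section 4 establishes the criterion (2), and Section 5 presents the data-driven rule. The longer proofs are in the Appendix.

We end with a note on earlier work. Distribution-free pointwise consistency is classical for local averaging in Euclidean space [6, 7, 1]. For signatures, Bayer and Kellermann [2] prove consistency and finite-sample bounds in excess risk, Horvath et al. [8] study learning rates, and Chevyrev et al. [3] develop $L^2$-convergent orthogonal expansions. To our knowledge, (1) has not been answered for a signature method. Several of our tools come from the theory of orthogonal series [9]: Menshov's divergence phenomenon, the Rademacher–Menshov inequality, and Marcinkiewicz's theorem [12] that each orthonormal system has an almost everywhere convergent subsequence of partial sum operators. Proposition 4.2 is a quantitative relative of that theorem. A recent divergence result for orthogonal polynomials on the circle is due to Denisov [5]. The test in Section 5 is modelled on Lepski's method [10].

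## 2 Ridge Regression on Bounded Signatures

This section fixes the feature maps (Section 2.1) and reduces the study of the estimator to that of its population version (Section 2.2).

### 2.1 Bounded Signature Transforms

Let $\mathcal X$ be the separable Banach space of absolutely continuous paths $x:[0,1]\to\mathbb R^d$ with $x_0=0$, normed by the length $\|x\|=\int|\dot x|$. Let $\mathcal H$ be the Hilbert space of formal series in the letters $\mathtt0,\dots,\mathtt d$, with the words as an orthonormal basis. We write $\pi_m$ for the projection onto words of length $m$ and put $|\mathbf t|_1=\sum_m\|\pi_m\mathbf t\|$. By Young's inequality, $\|\mathbf s\mathbf t\|\le|\mathbf s|_1\|\mathbf t\|$.

Let $S(x)$ be the signature of the curve $(t,x_t)$, with $\mathtt0$ the time letter. We use the following facts [11].

- **(S1)** The signature is invariant under reparametrisation. It turns concatenation into multiplication and reversal into inversion, and sends a segment with increment $v$ to $e^v$.
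- **(S2)** A product of signature coordinates whose words have total length $L$ is a sum of at most $L!$ coordinates with words of length $L$.
- **(S3)** Level $m$ is a continuous homogeneous polynomial in the $L^1$-derivative of the curve. For a curve of length $l$, its norm is at most $l^m/m!$. In particular, the signature is continuous for $|\cdot|_1$.

**Definition 2.1.** A *bounded signature* is a map
$$\phi(x)=\sum_{m\ge0}\theta(x)^m\pi_mS(x),$$
where $\theta:\mathcal X\to(0,1]$ is continuous and $R:=\sup_x\|\phi(x)\|<\infty$. It is *standard* if there is $R_0>\|S(0)\|$ such that $\theta(x)=1$ whenever $\|S(x)\|<R_0$. It is *damped* if $\theta=\rho\theta'$, where $0<\rho<1$ and $\theta'$ defines a standard bounded signature.

In the construction of [4, Section 3.2], $\theta$ solves $\|\phi(x)\|^2=\psi(\|S(x)\|)$ for a bounded profile $\psi$. This is standard when, for instance, $\psi(u)=u^2$ for $u\le2$, because $\|S(0)\|^2=\sum_m m!^{-2}<2.3$.

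The coordinates of $\phi$ satisfy (S2). They determine $\theta(x)$ and all the integrals $\int t^k\,\mathrm dx_t$, so they separate paths. Their span is therefore dense in $L^2(\mu)$ for every Borel probability measure $\mu$ on $\mathcal X$; see [13, Corollary 4.6] or [3, Lemma 2.6].

### 2.2 The Estimator and Its Regularisation Path

Let $(X,Z),(X_1,Z_1),(X_2,Z_2),\dots$ be iid with $\mathbb EZ^2<\infty$. Let $\mu$ be the law of $X$, let $f(x)=\mathbb E[Z\,|\,X=x]$, and let $\|\cdot\|_2$ be the norm of $L^2(\mu)$. The estimator of [13, Algorithm II] is $\hat f_{n,\lambda}=\langle\hat\ell_{n,\lambda},\phi\rangle$, where
$$\hat\ell_{n,\lambda}=\operatorname*{arg\,min}_{\ell\in\mathcal H}\ \frac1n\sum_{i=1}^n\big(Z_i-\langle\ell,\phi(X_i)\rangle\big)^2+\lambda\|\ell\|^2 .$$

A choice of parameters $(\lambda_n)$ is *pointwise consistent* for the given law if $\hat f_{n,\lambda_n}(X)\to f(X)$ almost surely. A *schedule* is a deterministic positive sequence $\lambda_n\to0$. It is *admissible* if $n^{-a}\le\lambda_n\le1$ for some $a<1/2$, and *sparse* if it satisfies (2).

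Define $A:\mathcal H\to L^2(\mu)$ by $A\ell=\langle\ell,\phi\rangle$, and put
$$\Sigma=A^*A,\qquad \ell_\lambda=(\Sigma+\lambda)^{-1}A^*f,\qquad \mathcal R_\lambda=A(\Sigma+\lambda)^{-1}A^*.$$
The population fit at $\lambda=e^{-t}$ is $F_t=\langle\ell_{e^{-t}},\phi\rangle=\mathcal R_{e^{-t}}f$.

**Lemma 2.2.**

(i) *We have $0\le\mathcal R_\lambda\le I$, $\|(\Sigma+\lambda)^{-1}A^*\|\le\lambda^{-1/2}$, $\|(I-\mathcal R_\lambda)A\|\le\lambda^{1/2}$, and $F_t\to f$ in $L^2(\mu)$.*

(ii) *For $t_0\le\dots\le t_k$,*
$$\sum_i\|F_{t_i}-F_{t_{i-1}}\|_2^2\le\|F_{t_k}-F_{t_0}\|_2^2\le\|f-F_{t_0}\|_2^2-\|f-F_{t_k}\|_2^2 .$$

(iii) *We have $\int_0^\infty\|\partial_tF_t\|_2^2\,\mathrm dt\le\|f\|_2^2$. Hence $\sup_{j\le t\le j+1}|F_t-F_j|\to0$ $\mu$-a.e. as $j\to\infty$.*

*Proof.* The operator $AA^*$ is injective by density, and $\mathcal R_{e^{-t}}$ is its spectral multiplier $m_t(s)=s/(s+e^{-t})$. This increases in $t$ to $1$, and $0\le\partial_tm_t\le1$. All the inequalities follow from the spectral theorem. The last assertion holds at each $x$ with $\int_0^\infty|\partial_tF_t(x)|^2\,\mathrm dt<\infty$. □

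**Lemma 2.3.** *Let $0<a<1/2$ and $\Delta_n=\sup_{n^{-a}\le\lambda\le1}\|\hat\ell_{n,\lambda}-\ell_\lambda\|$. Then*
$$\mathbb E\Delta_n^2\le2R^2\,\mathbb EZ^2\,n^{2a-1}(1+\log n).$$
*Almost surely, $\Delta_n=O(n^{a-1/2}\log^2n)$, and the empirical version $\hat\Sigma_n$ of $\Sigma$ satisfies $\|\hat\Sigma_n-\Sigma\|=O(n^{-1/2}\log n)$.*

*Proof.* See Appendix A.1. □

## 3 Divergence for Every Deterministic Schedule

We first show how large predictions on finite designs lead to almost sure divergence (Section 3.1). We then describe the signatures of spikes (Section 3.2) and use them to build such designs (Section 3.3).

### 3.1 From Finite Designs to Almost Sure Divergence

The first lemma is a finite form of Menshov's phenomenon. We include a proof because we need a bounded function.

**Lemma 3.1.** *Let $K>0$ and $0<\eta<1$. There are a finite probability space $(\Omega,\nu)$ without null points, orthonormal functions $h_0=1,h_1,\dots,h_q$ on it, and a function $g$ with $|g|\le1$, such that*
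$$\nu\Big(\max_{1\le j\le q}|\Pi_jg|>K\Big)\ge1-\eta .$$
*Here $\Pi_j$ is the orthogonal projection onto $V_j=\operatorname{span}(h_0,\dots,h_j)$.*

*Proof.* Let $q=2^L$. The step functions on $q$ equal subintervals of $[0,1]$ have the Haar basis $\psi_*=1$, $(\psi_I)$, where $I$ runs over the dyadic intervals longer than $1/q$. Give the index $*$ mass $p_*=\eta$, and give $I$ mass $p_I=(1-\eta)|I|/L$. Let $\Omega$ be the product of this index set with a fair sign. The map
$$Wc(\iota,\pm)=\pm\,p_\iota^{-1/2}\langle c,\psi_\iota\rangle$$
embeds the step functions isometrically into the mean-zero functions on $\Omega$.

Put $h_j=W(\sqrt q\,\mathbb 1_{[(j-1)/q,\,j/q)})$ and $g=W(\sqrt\eta\,\psi_*)$. Then $|g|$ is the indicator of $\{\iota=*\}$, and $\Pi_jg=W(\sqrt\eta\,\mathbb 1_{[0,j/q)})$. If $j/q$ is the midpoint of $I$, then $|\Pi_jg(I,\pm)|\ge\frac12\sqrt{\eta L}$. Take $L$ large. □

**Lemma 3.2.** *Consider a sequence of problems*
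$$\min_\ell\ \sum_\alpha m_\alpha\big(\langle\ell,\varphi_\alpha\rangle-z_\alpha\big)^2+\mathcal E(\ell)$$
*with a fixed finite index set, fixed labels $z$, weights converging to positive limits, and nonnegative quadratic forms $\mathcal E$. Call $(\langle\ell,\varphi_\alpha\rangle)_\alpha$ the value vector of $\ell$. Suppose that a fixed subspace $V$ has the following properties.*

(a) *If $\mathcal E(\ell)$ stays bounded, the distance of the value vector from $V$ tends to zero.*

(b) *$V$ is spanned by limits of value vectors with $\mathcal E(\ell)\to0$.*

*Then the value vectors of the minimisers converge to the projection of $z$ onto $V$, taken for the limiting weights.*

*Proof.* Comparison with $\ell=0$ bounds both the penalty and the value vector of a minimiser. By (a), every limit point lies in $V$. By (b), it is at least as close to $z$ as any element of $V$. □

For a nonempty open set $U\subseteq\mathcal X$, let $\mathfrak P$ be the Polish space of laws on $U\times[-1,1]$ with the weak topology. A *finite design* is a law $\sum_{b\in B}m_b\delta_{(b,z_b)}$ with $B\subset U$ finite, $m_b>0$, $|z_b|<1$, and pairwise distinct endpoints $b^1_1$ of the first coordinate. Finite designs are dense in $\mathfrak P$.

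Fix a schedule and a sequence of tolerances $0\le\kappa_n\to0$. For $M\in\mathbb N$, let $\mathcal O_M\subseteq\mathfrak P$ be the set of laws for which some finite set $\mathcal N$ of integers $n\ge M$ satisfies
$$\sum_{n\in\mathcal N}\kappa_n<\frac1M,\qquad \mathbb P\Big(\max_{n\in\mathcal N}|\hat f_{n,\lambda_n}(X)|>M\Big)>1-\frac1M .$$

**Lemma 3.3.** *Suppose that every $\mathcal O_M$ is dense. Then the laws in a dense $G_\delta$ subset of $\mathfrak P$ satisfy $Z=f(X)$ and have the following property. Any estimators $\tilde f_n$ with $\mathbb P(|\tilde f_n(X)-\hat f_{n,\lambda_n}(X)|>1)\le\kappa_n$ for all $n$ obey $\limsup_n|\tilde f_n(X)|=\infty$ almost surely.*

*Proof.* The prediction is continuous in the sample and in $X$, and taking finite products of a law is weakly continuous. So $\mathcal O_M$ is open by the portmanteau theorem. For a law in $\bigcap_M\mathcal O_M$ and every $M$,
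$$\mathbb P\Big(\sup_{n\ge M}|\tilde f_n(X)|>M-1\Big)>1-\frac2M .$$
These events decrease in $M$, which gives the divergence.

The Bayes risk $\inf_{h\in C_b(U)}\mathbb E(Z-h(X))^2$ is upper semicontinuous and vanishes on finite designs. It therefore vanishes on a dense $G_\delta$ set. Baire's theorem completes the proof. □

### 3.2 The Signature of a Thin Spike

A path that rises to height $H$, waits for a time $\varsigma$ and returns has signature close to
$$e^{H\mathtt1}e^{\varsigma\mathtt0}e^{-H\mathtt1}=1+\varsigma\,e^{H\mathtt1}\mathtt0\,e^{-H\mathtt1}+O(\varsigma^2e^{2H}).$$
Up to a power of $H$, the linear term has size $\varsigma e^{2H}$. It can thus be of order one while the remainder is exponentially small. The next lemma adds that the direction of this term hardly depends on the height at which the path ends.

**Lemma 3.4.** *Let $B\subset\mathcal X$ and $\Omega$ be finite. Let $s_\omega\in\mathbb R$ and $c_i(\omega)\ge0$ for $\omega\in\Omega$ and $0\le i\le q$, and put $y_{b,\omega}=S(b)e^{s_\omega\mathtt1}$. There are paths $x_{b,\omega},\tilde x_{b,\omega}\in\mathcal X$ and unit vectors $v_{b,i}\in\mathcal H$, all depending on a parameter $H$, such that as $H\to\infty$:*

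(i) *$\|x_{b,\omega}-b\|\to|s_\omega|$ and $S(x_{b,\omega})\to y_{b,\omega}$;*

(ii) *$S(\tilde x_{b,\omega})-y_{b,\omega}-\sum_ic_i(\omega)v_{b,i}\to0$ in norm;*

(iii) *the $v_{b,i}$ tend weakly to zero, and their inner products for distinct pairs $(b,i)$ tend to zero.*

*Proof.* See Appendix A.2. □

### 3.3 The Impossibility Theorem

**Theorem 3.5.** *Let $\phi$ be a standard bounded signature and let $(\lambda_n)$ be any schedule. There is a law with $Z=f(X)$ and $|f|\le1$ such that*
$$\limsup_{n\to\infty}|\hat f_{n,\lambda_n}(X)|=\infty\quad\text{almost surely}.$$
*Such laws contain a dense $G_\delta$ subset of the laws on $U\times[-1,1]$, where $U=\{x:\|S(x)\|<R_0\}$.*

Sequences that do not tend to zero already fail for $X=0$, $Z=1$. So no deterministic sequence of positive parameters is pointwise consistent for all laws.

*Proof.* Take $\kappa_n=0$. By Lemma 3.3, it suffices to approximate a given finite design by laws in $\mathcal O_M$.

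*The design.* Choose $w\in(0,1/(4M))$ small, and $\delta>0$ with $\delta+\max_b|z_b|<1$. Apply Lemma 3.1 with $\eta=1/(4M)$ and $\delta w(K-1)>M+2$. Choose small numbers $s_\omega$ such that all the sums $b^1_1+s_\omega$ are distinct and $\|y_{b,\omega}\|<R_0$. The $y_{b,\omega}$ are then linearly independent, because their coordinates at the words $\mathtt1^k$ are $(b^1_1+s_\omega)^k/k!$.

For amplitudes $\epsilon_i>0$ chosen below, put $c_0=\epsilon_0$ and $c_i=\epsilon_i(h_i+\max|h_i|)$ for $i\ge1$. The new law has two atoms for each pair $(b,\omega)$:

- the path $x_{b,\omega}$, with mass $(1-w)m_b\nu(\omega)$ and label $z_b$;
- the spiked path $\tilde x_{b,\omega}$, with mass $wm_b\nu(\omega)$ and label $z_b+\delta g(\omega)$.

For small $w$ and $s_\omega$ and large $H$, this law is as close to the given design as we wish.

*The limiting model.* As $H\to\infty$, the Gram matrix of the signatures converges to that of the vectors
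$$y_{b,\omega},\qquad y_{b,\omega}+\sum_ic_i(\omega)v_{b,i},\tag{3}$$
where the $v_{b,i}$ are now orthonormal and orthogonal to all the $y$'s. We first study regression with the features (3).

Let the indices $n_0<\dots<n_q$ tend to infinity in such a way that $\sigma_j=\lambda_{n_j}^{1/2}$ satisfies $\sigma_{j+1}/\sigma_j\to0$. Put $\epsilon_0=\sqrt{\sigma_0}$ and $\epsilon_i=\sqrt{\sigma_{i-1}\sigma_i}$. Fix $j\ge1$ and consider the estimator at time $n_j$. Its penalty is $\sigma_j^2\|\ell\|^2$. Its weights are the empirical frequencies of the atoms, which converge in probability to the fixed masses above.

We apply Lemma 3.2 with
$$V=\big\{(G_b,\,G_b+p_b)_{b\in B}:\ G_b\in\mathbb R^\Omega,\ p_b\in V_j\big\}.$$
If the penalty is bounded, the directions $i>j$ contribute $O(\epsilon_i/\sigma_j)=o(1)$. This gives (a). For (b), any values $G_b$ are attained by a fixed $\ell$ in the span of the $y$'s. For $i\le j$, the vector $v_{b,i}/\epsilon_i$ has penalty $\sigma_j^2/\epsilon_i^2\to0$, and these vectors supply $V_j$.

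For each $b$, the limiting fit therefore minimises
$$(1-w)\|G_b-z_b\|_{L^2(\nu)}^2+w\|G_b+p_b-z_b-\delta g\|_{L^2(\nu)}^2 .$$
For fixed $p_b$, the minimiser is $G_b=z_b+w(\delta g-p_b)$, with value $w(1-w)\|\delta g-p_b\|^2$. Hence $p_b=\delta\Pi_jg$, and the prediction at the *unspiked* atom $(b,\omega)$ converges in probability to
$$z_b+\delta w\,(g-\Pi_jg)(\omega).$$
The maximum over $j$ of its modulus exceeds $M+1$ on atoms of total mass at least $(1-w)(1-\eta)>1-1/(2M)$.

*Return to paths.* Fix the indices $n_j\ge M$ so large that the probability in the definition of $\mathcal O_M$ exceeds $1-1/M$ in the model (3), and that all vectors in (3) have norm below $R_0$. For large $H$ all our paths lie in $U$, where $\phi=S$. There are only finitely many possible samples up to time $n_q$, and for each of them the predictions depend continuously on the Gram matrix. So the law belongs to $\mathcal O_M$ for large $H$. □

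## 4 The Exact Criterion for Moderate Laws

The spikes of Section 3 have enormous length, and their signatures differ from those of ordinary paths only at high levels. This section shows that once either effect is controlled, the successful admissible schedules are exactly the sparse ones.

We write $\exp_c$ and $\log_c$ for $c$-fold iterates. A law is *moderate* if $\mathbb E\,\mathrm{Log}_c\|X\|<\infty$ for some $c$, where $\mathrm{Log}_c$ is the $c$-fold iterate of $u\mapsto\log(1+u)$. List the coordinates of $\phi$ as $\zeta_1,\zeta_2,\dots$ in order of word length, and put
$$\Gamma(p)^2=\mathbb E\sum_{i>p}\zeta_i(X)^2 .$$
For every law, $\Gamma(p)\to0$.

### 4.1 Sparse Regularisation Yields a Martingale

**Lemma 4.1.** *If the law is moderate or $\phi$ is damped, there is $c$ with $\Gamma(p)\le1/\log_cp$ for all large $p$.*

*Proof.* The first $p$ words include all words of length at most $m=\lfloor\log p/\log(d+1)\rfloor-1$. In the damped case $\Gamma(p)\le C\rho^m$. In general, (S3) gives $\|\pi_k\phi(x)\|\le2^{-k}$ whenever $k>m$ and $1+\|x\|\le m/6$. Thus
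$$\Gamma(p)^2\le4^{-m}+R^2\,\mathbb P(1+\|X\|>m/6),$$
and Markov's inequality applies. □

**Proposition 4.2.** *Let $\phi$ be any bounded signature. Suppose that real numbers $\tau_k$ and integers $p_k$ satisfy, for all large $k$,*
$$p_k\ge e^{\tau_k},\qquad\Gamma(p_k)\le2e^{-\tau_k},\qquad\tau_{k+1}\ge\exp_2(p_k).\tag{4}$$
*Then $F_{\tau_k}\to f$ $\mu$-a.e.*

The proof, in Appendix A.3, constructs a filtration whose martingale differs from $(F_{\tau_k})$ by a square-summable sequence.

### 4.2 Every Other Admissible Schedule Diverges

**Proposition 4.3.** *Let $\phi$ be standard or damped, and let $U$ be an open ball about $0$ on which $\theta$ is constant. Suppose that the schedule is admissible and not sparse. Then, for any tolerances $\kappa_n\to0$, every $\mathcal O_M$ is dense in $\mathfrak P$.*

*Proof.* See Appendix A.4. □

### 4.3 The Characterisation

**Theorem 4.4.** *Let $\phi$ be standard or damped and let $(\lambda_n)$ be admissible. The following are equivalent.*

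(i) *The schedule is sparse.*

(ii) *It is pointwise consistent for every moderate law with $\mathbb EZ^2<\infty$.*

(iii) *It is pointwise consistent for every law under which $\|X\|$ and $Z$ are bounded.*

*If $\phi$ is damped, these are also equivalent to pointwise consistency for every law with $\mathbb EZ^2<\infty$. If the schedule is not sparse, the predictions are almost surely unbounded under some law with $\|X\|$ bounded, $Z=f(X)$ and $|f|\le1$.*

*Proof.* Assume (i), let $k_0$ be the supremum in (2), and take $c$ from Lemma 4.1. List the positive values of $\lfloor\log(1/\lambda_n)\rfloor$ as $j_1<j_2<\cdots$. Then $j_{i+k_0}>e^{j_i}$. Splitting the indices into residue classes modulo $k_0(c+4)$ gives finitely many sequences $(\tau_k)$ with $\tau_{k+1}\ge\exp_{c+4}(\tau_k)$. Each of them satisfies (4) with $p_k=\lceil\exp_{c+1}(\tau_k)\rceil$.

Proposition 4.2 and Lemma 2.2(iii) now give $F_{\log(1/\lambda_n)}\to f$ $\mu$-a.e. Lemma 2.3 transfers this to the estimator. This proves (ii), and also consistency for all laws in the damped case.

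Clearly (ii) implies (iii). The last assertion follows from Proposition 4.3 and Lemma 3.3, and it shows that (iii) implies (i). □

**Corollary 4.5.** *Let $\phi$ be standard or damped and let $0<a<1/2$. Let $\check\lambda_n$ minimise the squared error of $\hat f_{n,\lambda}$ on an independent validation sample of size $n$, over a finite grid in $[n^{-a},1]$ that contains $n^{-a}$. Then $\hat f_{n,\check\lambda_n}(X)$ is almost surely unbounded under some law with $\|X\|$ bounded, $Z=f(X)$ and $|f|\le1$.*

*Proof.* All estimates below are uniform over laws with $|Z|\le1$. Every candidate has $\|\hat\ell_{n,\lambda}\|\le n^{a/2}$. Expanding the square shows that, on this ball, the validation error differs from the true risk by $O_{\mathbb P}(n^{a-1/2})$, uniformly in $\ell$. Together with Lemma 2.3, this gives
$$\|f-\mathcal R_{\check\lambda_n}f\|_2^2\le\|f-\mathcal R_{n^{-a}}f\|_2^2+o_{\mathbb P}(1).$$
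By Lemmas 2.2(ii) and 2.3, $\|\hat f_{n,\check\lambda_n}-\hat f_{n,n^{-a}}\|_2=o_{\mathbb P}(1)$. Hence
$$\kappa_n:=\sup_{\mathfrak P}\ \mathbb P\big(|\hat f_{n,\check\lambda_n}(X)-\hat f_{n,n^{-a}}(X)|>1\big)\to0 .$$
The schedule $n^{-a}$ is not sparse, so Proposition 4.3 and Lemma 3.3 apply with these tolerances. □

## 5 A Data-Driven Estimator That Is Consistent for All Laws

By Theorem 3.5, universal pointwise consistency with the standard normalisation requires a choice that depends on the data. By Corollary 4.5, validation need not supply it. The following rule maintains a slowly moving *anchor* that satisfies (4). It uses a prescribed schedule whenever the fits between the anchor and that schedule are stable. We write $\|\cdot\|_n$ for the empirical $L^2$-norm and $\hat F_{n,j}=\hat f_{n,e^{-j}}$.

> **Algorithm I: Safeguarded Regularisation**
>
> **Input:** a nonincreasing admissible schedule $(\lambda_n)$ and a number $\gamma>1$.
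>
> Put $J_n=\lfloor\log(1/\lambda_n)\rfloor$. While $J_n<3$, use $\hat\lambda_n=\lambda_n$. Start the anchor at $\tau=3$, and at each later time $n$ proceed as follows.
>
> 1. Let $p=\lfloor\log\log J_n\rfloor$. If $p\ge e^\tau$ and $\frac1n\sum_{i\le n}\sum_{l>p}\zeta_l(X_i)^2\le e^{-2\tau}$, reset $\tau:=J_n$.
> 2. If $\|\hat F_{n,J_n}-\hat F_{n,j}\|_n\le(\log j)^{-\gamma}$ for all integers $j\in[\tau,J_n]$, put $\hat\lambda_n=\lambda_n$. Otherwise put $\hat\lambda_n=e^{-\tau}$.
>
> **Output:** $\hat f_{n,\hat\lambda_n}$.

**Theorem 5.1.** *Let $\phi$ be any bounded signature. For every law with $\mathbb EZ^2<\infty$, Algorithm I satisfies*
$$\hat f_{n,\hat\lambda_n}(X)\to\mathbb E[Z\,|\,X]\quad\text{almost surely}.$$
*If moreover $\|\mathcal R_\lambda f-f\|_2=o\big((\log\log(1/\lambda))^{-\gamma}\big)$ as $\lambda\to0$, then almost surely $\hat\lambda_n=\lambda_n$ for all large $n$.*

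*Proof.* *The anchors.* Since $\Gamma(p)\to0$ and $J_n\to\infty$, the law of large numbers shows that the anchor is reset infinitely often, almost surely. Let $\tau_1<\tau_2<\cdots$ be its values. Let $p_k$ be the value of $p$ at the time $n$ when $\tau_k$ is replaced. Then $p_k\ge e^{\tau_k}$ and $\tau_{k+1}\ge\exp_2(p_k)$.

The value of $p$ at each time $n$ is deterministic. By Hoeffding's inequality and Borel–Cantelli, the average in Step 1 is eventually within $n^{-1/4}$ of $\Gamma(p)^2$. At a late reset we have $e^{2\tau_k}\le p_k^2\le n^{1/4}$, and so $\Gamma(p_k)^2\le2e^{-2\tau_k}$. Thus (4) holds. For almost every training sequence, Proposition 4.2 gives $F_{\tau_k}\to f$ $\mu$-a.e.

*The test.* Lemmas 2.2(i) and 2.3 give, almost surely,
$$\max_{j\le J_n}\Big|\|\hat F_{n,J_n}-\hat F_{n,j}\|_n-\|F_{J_n}-F_j\|_2\Big|\le2R\Delta_n+2\|\hat\Sigma_n-\Sigma\|^{1/2}n^{a/2}\|f\|_2 .\tag{5}$$
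The right side decays as a power of $n$, while the thresholds are at least $(\log\log n)^{-\gamma}$. So for large $n$, acceptance with anchor $\tau_k$ implies that $J=J_n$ lies in $[\tau_k,\tau_{k+1}]$ and satisfies
$$\|F_J-F_j\|_2\le2(\log j)^{-\gamma}\qquad(\tau_k\le j\le J).\tag{6}$$
Let $J_k^*$ be the largest integer in $[\tau_k,\tau_{k+1}]$ with the property (6).

*A maximal inequality.* For integers $3\le u<v\le u^2$, we have the Rademacher–Menshov bound
$$\Big\|\max_{u\le j\le v}|F_j-F_u|\Big\|_2\le C\log u\,\|F_v-F_u\|_2 .$$
Indeed, each $F_j-F_u$ is a sum of at most one dyadic increment from each of $O(\log u)$ scales. By Lemma 2.2(ii), the largest increment at a given scale has norm at most $\|F_v-F_u\|_2$.

Split $[\tau_k,J_k^*]$ at the points $u=\tau_k^{2^i}$. On each piece, $\|F_v-F_u\|_2\le\|F_{J_k^*}-F_u\|_2\le2(\log u)^{-\gamma}$. Hence
$$\Big\|\max_{\tau_k\le j\le J_k^*}|F_j-F_{\tau_k}|\Big\|_2\le C\sum_{i\ge0}(2^i\log\tau_k)^{1-\gamma}\le C'(\log\tau_k)^{1-\gamma}.$$
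This is summable in $k$, so the maximum tends to zero $\mu$-a.e.

*Conclusion.* For large $n$, the integer $\lfloor\log(1/\hat\lambda_n)\rfloor$ lies in the current interval $[\tau_k,J_k^*]$. By Lemmas 2.2(iii) and 2.3, $\hat f_{n,\hat\lambda_n}\to f$ $\mu$-a.e. for almost every training sequence. Fubini's theorem gives the first assertion.

Under the additional hypothesis, $\|F_{J_n}-F_j\|_2\le\|f-F_j\|_2\le\frac12(\log j)^{-\gamma}$ for all large $j\le J_n$. Since the anchor tends to infinity, (5) shows that the test eventually always accepts. □

**Remark 5.2 (Process-Valued Responses).** The proof of Theorem 5.1 applies unchanged when $Z$ takes values in a separable Hilbert space. The operator bounds tensorise, and $L^2$-bounded Hilbert-valued martingales converge almost surely. Taking for $Z$ the bounded signature of a second process $Y$ gives an estimator of the conditional expected signature of $Y$ given $X$. It converges in norm almost surely, for every joint law of $(X,Y)$. ◆

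**Remark 5.3 (Scope).** Theorem 5.1 also shows that every nonincreasing admissible schedule is pointwise consistent for laws that meet its mild approximation condition. The divergent laws come from a category argument, and we claim no divergence for any classical model. The anchor in Algorithm I moves extremely slowly, so the guarantee is asymptotic and gives no useful finite-sample bound. ◆

## Appendix A Further Proofs

### A.1 Ad Section 2: Proof of Lemma 2.3

Let $\mathbb E_n$ denote the sample mean and let $\lambda=e^{-t}$. The normal equations give
$$\hat\ell_{n,\lambda}-\ell_\lambda=(\hat\Sigma_n+\lambda)^{-1}(\mathbb E_n-\mathbb E)\big[(Z-F_t(X))\phi(X)\big].$$
Consider the random element
$$\Xi=\Big((Z-F_0(X))\phi(X),\ \big(\partial_sF_s(X)\,\phi(X)\big)_{s\ge0}\Big)\in\mathcal H\oplus L^2(\mathbb R_+;\mathcal H).$$
Comparison with $\ell=0$ gives $\mathbb E(Z-F_0(X))^2\le\mathbb EZ^2$. With Lemma 2.2(iii), this yields $\mathbb E\|\Xi\|^2\le2R^2\mathbb EZ^2$. Writing $F_t=F_0+\int_0^t\partial_sF_s\,\mathrm ds$ and applying Cauchy–Schwarz, we obtain
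$$\Delta_n\le n^a(1+\log n)^{1/2}\,\|(\mathbb E_n-\mathbb E)\Xi\| .$$
The moment bound follows.

The martingale $\sum_{n\ge2}(\Xi_n-\mathbb E\Xi)/(\sqrt n\log n)$ is bounded in $L^2$. Kronecker's lemma therefore gives $\|(\mathbb E_n-\mathbb E)\Xi\|=o(n^{-1/2}\log n)$ almost surely. The same argument applies to $\phi(X)\otimes\phi(X)$ in the Hilbert–Schmidt norm. □

### A.2 Ad Section 3: Proof of Lemma 3.4

*Step 1: one spike.* Put $\mathcal I(H)=\|e^{\pm H\mathtt1}\|^2=\sum_kH^{2k}/k!^2$. This is the Bessel function $I_0(2H)$, so $\mathcal I(H)\sim e^{2H}/\sqrt{4\pi H}$. For fixed $s$,
$$\mathcal I(H-s)\sim e^{-2s}\mathcal I(H),\qquad\big\langle e^{(s-H)\mathtt1},e^{-H\mathtt1}\big\rangle=\mathcal I\big(\sqrt{H(H-s)}\big)\sim e^{-s}\mathcal I(H).$$
Hence $\|e^{(s-H)\mathtt1}-e^{-s}e^{-H\mathtt1}\|=o(\mathcal I(H)^{1/2})$.

Let $W_H=e^{H\mathtt1}\mathtt0\,e^{-H\mathtt1}$. The words $\mathtt1^j\mathtt0\mathtt1^k$ are distinct, so $\|W_H\|=\mathcal I(H)$ and
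$$\big\|e^{H\mathtt1}\mathtt0\,e^{(s-H)\mathtt1}-e^{-s}W_H\big\|=o(\mathcal I(H)).\tag{7}$$
Both $S(b)$ and its inverse have finite norm $|\cdot|_1$. Therefore $\|S(b)W_H\|\asymp\mathcal I(H)$.

*Step 2: the directions.* Choose pairwise distinct numbers $k_{b,i}\in[1,3/2]$ that increase in $i$. Put $H_{b,i}=k_{b,i}H$ and
$$v_{b,i}=\frac{S(b)W_{H_{b,i}}}{\|S(b)W_{H_{b,i}}\|}.$$
The squared coefficients of $e^{\pm H\mathtt1}$ are at most $e^{2H}$ times the Poisson$(H)$ probabilities. By the Poisson tail bound, $W_H/\|W_H\|$ is carried, up to $o(1)$ in norm, by the levels $2H+o(H)$. This remains true after multiplication by $S(b)$, as one sees by approximating $S(b)$ in $|\cdot|_1$ by a finite sum of words. Since the $k_{b,i}$ are distinct, (iii) follows.

*Step 3: a staircase of spikes.* Fix $(b,\omega)$ and write $H_i=H_{b,i}$ and $s=s_\omega$. Consider the planar curve that rises vertically from height $0$ through $H_0<\dots<H_q$ and then descends vertically to height $s$. On the way up, it advances at height $H_i$ in the time direction by
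$$\varsigma_i=\frac{c_i(\omega)e^{s}}{\|S(b)W_{H_i}\|}.$$
Its total duration is $\varsigma=\sum_i\varsigma_i=O(He^{-2H})$. By (S1), its signature is
$$e^{H_0\mathtt1}e^{\varsigma_0\mathtt0}e^{(H_1-H_0)\mathtt1}\cdots e^{\varsigma_q\mathtt0}e^{(s-H_q)\mathtt1}=e^{s\mathtt1}+\sum_i\varsigma_i\,e^{H_i\mathtt1}\mathtt0\,e^{(s-H_i)\mathtt1}+\mathbf r .$$
Submultiplicativity gives
$$|\mathbf r|_1\le e^{2H_q+|s|}(e^\varsigma-1-\varsigma)=O(H^2e^{-H}).$$
By (7), this signature is bounded in $\mathcal H$, and its product with $S(b)$ on the left equals $y_{b,\omega}+\sum_ic_i(\omega)v_{b,i}+o(1)$.

*Step 4: genuine paths.* Tilt the vertical segments so that they have positive durations. By (S3), these can be chosen so small that the signature changes by $o(1)$ and the total duration $\varsigma'$ still tends to zero. Let $\tilde x_{b,\omega}$ run through $b_{t/(1-\varsigma')}$ on $[0,1-\varsigma']$ and then through the tilted curve. The signature of the first part tends to $S(b)$ in $|\cdot|_1$. This proves (ii).

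Define $x_{b,\omega}$ in the same way, with the tilted curve replaced by a single ramp of height $s$ and duration $1/H$. Then (i) follows from (S3) and the continuity of dilations in $L^1$. □

### A.3 Ad Section 4: Proof of Proposition 4.2

We may discard finitely many indices, so all $p_k$ are large and $p_{k+1}\ge2p_k$. Put $N_p=4^{p^2}$.

*Step 1: grids with thin boundaries.* For $s\in[0,1]$, let $\mathcal Q_p$ be the partition of $\mathcal X$ generated by the integers $\lfloor2^p(\zeta_i-s)\rfloor$, $i\le p$. These partitions are nested, and $\mathcal Q_p$ has at most $N_p$ cells for large $p$.

Let $D_p(s)$ be the set where some $\zeta_i-s$, $i\le p$, lies within $N_p^{-6}$ of $2^{-p}\mathbb Z$. Then
$$\int_0^1\sum_{p\ge1}N_p^4\,\mu(D_p(s))\,\mathrm ds\le\sum_{p\ge1}p\,2^{p+1}N_p^{-2}<1 .$$
Fix $s$ such that $\mu(D_p(s))\le N_p^{-4}$ for all $p$.

*Step 2: a filtration without light cells.* Call a cell of $\mathcal Q_p$ *heavy* if its mass is at least $N_p^{-2}$, and *light* otherwise. The light cells have total mass at most $1/N_p$.

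Starting from the trivial partition, we construct nested partitions $\mathcal G_k$. Each cell of $\mathcal G_k$ will be a union of cells of $\mathcal Q_{p_k}$, exactly one of which is heavy. A cell of $\mathcal G_{k-1}$ has mass at least $1/N_{p_k}$, so it contains a heavy cell of $\mathcal Q_{p_k}$. Split it along $\mathcal Q_{p_k}$ and attach all the light pieces to one heavy piece. This defines $\mathcal G_k$.

Write $E_k$ for conditional expectation given $\mathcal G_k$, and $\mathcal R^{(k)}=\mathcal R_{\exp(-\tau_k)}$. In the next two steps, $p=p_k$ and $N=N_p$.

*Step 3: the $k$-th fit is almost $\mathcal G_k$-measurable.* On each cell of $\mathcal G_k$, approximate $\phi$ by the first $p$ coordinates of its value at a point of the heavy piece. By (4), this gives
$$\|(I-E_k)A\|^2\le\int\|\phi-E_k\phi\|^2\,\mathrm d\mu\le p\,4^{-p}+\frac{4R^2}N+\Gamma(p)^2\le Ce^{-2\tau_k}.$$
Lemma 2.2(i) and self-adjointness yield
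$$\|\mathcal R^{(k)}(I-E_k)\|\le Ce^{-\tau_k/2}.\tag{8}$$

*Step 4: the next fit reproduces $\mathcal G_k$.* Let $h$ be $\mathcal G_k$-measurable with $\|h\|_2\le1$. Then $|h|\le N$. Moreover $h=\bar h(\zeta_1,\dots,\zeta_p)$, where $\bar h$ is constant on grid boxes and $|\bar h|\le N$.

Multiply $\bar h$ by $\min(1,N^6\operatorname{dist}(\cdot,\text{grid hyperplanes}))$. The result is $N^7$-Lipschitz, and the change in $L^2(\mu)$ is at most $N\mu(D_p(s))^{1/2}\le1/N$.

Next take its Bernstein polynomial on $[-R,R]^p$, of degree $D=N^{18}$ in each variable. The uniform error is at most $N^7R\sqrt{p/D}\le1/N$. Since $R\ge1$, the moduli of its coefficients sum to at most $N2^{pD}$. Each of its monomials involves words of total length at most $p^2D$. By (S2), the polynomial equals $A\ell$ with
$$\|\ell\|\le N2^{pD}(p^2D)!\le\exp(N^{19}).$$
For large $p$ we have $\tau_{k+1}\ge\exp_2(p)\ge4N^{19}$. Lemma 2.2(i) therefore gives
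$$\|(I-\mathcal R^{(k+1)})E_k\|\le\frac2N+e^{-\tau_{k+1}/2}\exp(N^{19})\le\frac3N .\tag{9}$$

*Step 5: conclusion.* Decompose
$$F_{\tau_k}-E_{k-1}f=(\mathcal R^{(k)}-I)E_{k-1}f+\mathcal R^{(k)}(E_k-E_{k-1})f+\mathcal R^{(k)}(I-E_k)f .$$
The first and third terms have summable norms, by (9) and (8). The second terms have square-summable norms, because martingale differences are orthogonal. Hence $F_{\tau_k}-E_{k-1}f\to0$ $\mu$-a.e. The martingale $E_kf$ converges $\mu$-a.e. The common limit is $f$, since $F_{\tau_k}\to f$ in $L^2(\mu)$. □

### A.4 Ad Section 4: Proof of Proposition 4.3

Fix $M$ and a finite design in $\mathfrak P$. Choose $\delta>0$ small, with $\delta+\max_b|z_b|<1$. Apply Lemma 3.1 with $\eta=1/(2M)$ and $\delta K>M+3$. Constants below may depend on all these choices.

*Step 1: two patterns of scales.* Since (2) fails, intervals $[s,e^s]$ with $s\to\infty$ contain arbitrarily many of the integers $\lfloor\log(1/\lambda_n)\rfloor$. For large $s$ we have $[s,e^s]\subseteq[s,e^{\sqrt s}]\cup[s^2,e^s]$. So the same is true of intervals of the form $[s,e^{\sqrt s}]$.

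Cover such an interval by the blocks $[(4/3)^i,(4/3)^{i+1})$. Either one block contains many of the integers, or many blocks contain one. In each case select $q+1$ of them, evenly spaced in rank. This gives a sequence of tuples $t_0<\dots<t_q$, with $t_j=\log(1/\lambda_{n_j})$ and $t_0\to\infty$, of one of two types:
$$\text{(I)}\quad t_{j+1}-t_j\to\infty,\ \ t_q\le\tfrac32t_0;\qquad\qquad\text{(II)}\quad t_{j+1}/t_j\to\infty,\ \ \log t_q\le2\sqrt{t_0}.$$
All limits below are taken along this sequence. In particular, $n_j\to\infty$ and $\sum_j\kappa_{n_j}\to0$.

*Step 2: local charts.* Let $L_i$ be the orthonormal Legendre polynomials on $[0,1]$. Put $e_i(t)=(\int_0^tL_i,0,\dots,0)$ for $1\le i\le q$, so that $e_i(1)=0$. For $u\in\mathbb R^q$ near zero, set
$$x_b(u)=b+\sum_iu_ie_i,\qquad G^\ell_b(u)=\langle\ell,\phi(x_b(u))\rangle .$$
We use the maximum norm on $\mathbb R^q$ and need two properties.

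**(P1)** We have $|\nabla G_b^\ell(0)|\le C\|\ell\|$. The Taylor polynomial of $G_b^\ell$ of degree $N$ has error at most $C\|\ell\||u|^{N+1}$, with $C$ independent of $N$.

Indeed, $\theta$ is constant on $U$, and by (S3) the map $u\mapsto S(x_b(u))$ extends to an entire $\mathcal H$-valued function. Cauchy's estimates apply.

**(P2)** Let $Q$ be a polynomial of degree at most $N$, where $N\ge2$, and let $|Q|_1$ be the sum of the moduli of its coefficients. There is $\ell$ with $G_b^\ell=Q$, with $G_{b'}^\ell=0$ for $b'\ne b$, and with $\|\ell\|\le N^{CN}|Q|_1$.

Indeed, $\int L_i\,\mathrm d(x^1-b^1)$ is a fixed linear combination of signature coordinates, and it equals $u_i$ at $x_b(u)$. A fixed Lagrange polynomial in the endpoint $x^1_1$ equals $1$ on the chart of $b$ and $0$ on the other charts. Multiply these functions and use (S2).

*Step 3: the design.* In case (I), put
$$r=1,\qquad w=0,\qquad\sigma_j=e^{-t_j/2}.$$
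In case (II), put
$$r=w=e^{-t_0},\qquad N_j=t_j/t_0,\qquad\sigma_j=w^{1/2}N_j^{-q/2-1}.$$
In case (II), every fixed power of $N_q$ is $w^{-o(1)}$. In both cases $\sigma_0\to0$ and $\sigma_{j+1}/\sigma_j\to0$. Let $\epsilon_i=\sqrt{\sigma_{i-1}\sigma_i}$ and $v(\omega)=(\epsilon_ih_i(\omega))_{1\le i\le q}$. Replace each atom $b$ by two parts:

- a *cluster* of paths $x_b(rv(\omega))$, with masses $(1-w)m_b\nu(\omega)$ and labels $z_b+\delta g(\omega)$;
- a *background* of mass $wm_b$ and label $z_b$, consisting of the paths $x_b(rv)$ with $v$ drawn from the product arcsine law $\chi$ on $[-1,1]^q$.

All these paths tend to $b$, and the labels move by at most $\delta$. So the new laws eventually lie in any prescribed neighbourhood of the design, provided $\delta$ was chosen small enough.

Fix $1\le j\le q$. We claim that the population fit satisfies
$$F_{t_j}\big(x_b(rv(\omega))\big)\to z_b+\delta\,\Pi_jg(\omega).\tag{10}$$
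By (P2), the labels $z_b$ are represented by one fixed element of $\mathcal H$. By Lemma 2.2(i), their fit converges to $z_b$ at each cluster point, since these points have masses bounded below.

By linearity, it remains to fit the labels $g$ on the clusters and $0$ on the backgrounds. This is a problem as in Lemma 3.2, indexed by the cluster points, with penalty
$$\mathcal E(\ell)=w\sum_bm_b\|G_b^\ell(r\,\cdot)\|_{L^2(\chi)}^2+e^{-t_j}\|\ell\|^2 .$$
The first term is absent in case (I). We verify (a) and (b) for $V=\bigoplus_bV_j$.

For (a), it suffices to show the following when $\mathcal E(\ell)=O(1)$. On $|v|=O(\sigma_0)$, the function $G_b^\ell(rv)$ is within $o(1)$ of an affine function with slope $O(1/\sigma_j)$. The directions $i>j$ then contribute $O(\epsilon_i/\sigma_j)=o(1)$.

For (b), the constant $h_0$ is supplied by (P2) at cost $O(w+e^{-t_j})$. It remains to supply $h_i$ for $1\le i\le j$.

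*Step 4: case (I).* Here $\|\ell\|=O(1/\sigma_j)$. By (P1), the slope is $O(1/\sigma_j)$ and the remainder is $O(\sigma_0^2/\sigma_q)=O(e^{-t_0/4})$. This proves (a). For (b), apply (P2) to $u_i/\epsilon_i$. The cost is $O(\sigma_j^2/\epsilon_i^2)=o(1)$.

*Step 5: case (II), property (a).* Let $Q$ be the Taylor polynomial of $v\mapsto G_b^\ell(rv)$ of degree $N=\lceil N_j\rceil$. By (P1), its error on $[-1,1]^q$ is $O(e^{t_j/2}r^{N+1})=O(w)$. Hence $\|Q\|_{L^2(\chi)}=O(w^{-1/2})$.

Expand $Q$ in products of Chebyshev polynomials $T_k$. There are at most $(N+1)^q$ terms. We have $|T_k'(0)|\le k$, and on $[-1,1]$ we have $|T_k|\le1$, $|T_k'|\le k^2$ and $|T_k''|\le k^4$. Cauchy–Schwarz gives
$$|\nabla Q(0)|=O(N^{q/2+1}w^{-1/2})=O(1/\sigma_j),\qquad\sup_{[-1,1]^q}|\nabla^2Q|=O(N^{q/2+4}w^{-1/2}).$$
Since $\sigma_0^2=w$, the remainder on $|v|=O(\sigma_0)$ is $O(N^{q/2+4}w^{1/2})=o(1)$.

*Step 6: case (II), property (b).* Let $D=\lfloor N_j/(20q)\rfloor$, which tends to infinity, and define
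$$\alpha=\frac1D\sum_{k=1}^D(-1)^kT_{2k},\qquad\beta=\frac1D\sum_{k=D}^{2D-1}\frac{(-1)^kT_{2k+1}}{2k+1}.$$
Then $\alpha(0)=1$, $\beta(0)=0$ and $\beta'(0)=1$. Their squared norms for the arcsine law are at most $D^{-1}$ and $D^{-3}$, respectively. Put
$$Q(v)=\epsilon_i^{-1}\beta(v_i)\prod_{l\ne i}\alpha(v_l).$$
The derivative bounds of Step 5 and $D^4\sigma_0\to0$ give $Q(v(\omega))\to h_i(\omega)$. The background cost is at most
$$w\,\epsilon_i^{-2}D^{-q-2}=O(\sigma_j^2/\epsilon_i^2)=o(1).$$

Apply (P2) to $u\mapsto Q(u/r)$. This polynomial has degree at most $4qD$. Since $|T_k|_1\le3^k$, its coefficient sum is at most $\epsilon_i^{-1}(3/r)^{4qD}$. Eventually $\epsilon_i\ge r$, and $D=r^{-o(1)}$. So eventually
$$\|\ell\|\le r^{-5qD-1}\le e^{t_j/4+t_0},\qquad\text{and hence}\qquad e^{-t_j}\|\ell\|^2\le e^{-t_j/2+2t_0}\to0 .$$
This proves (b), and with it (10).

*Step 7: conclusion.* By (10) and Lemma 3.1, eventually $\max_j|F_{t_j}|>M+1$ on a set of mass at least $(1-w)(1-\eta)$. The moment bound of Lemma 2.3 is uniform over laws with $|Z|\le1$. Thus $\hat f_{n_j,\lambda_{n_j}}-F_{t_j}\to0$ in the supremum norm, in probability, for each of the $q$ indices. The new laws therefore eventually belong to $\mathcal O_M$, with $\mathcal N=\{n_1,\dots,n_q\}$. □
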